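\documentclass{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\BPoS}{\mathrm{BPoS}}
\newcommand{\IG}{\mathcal{IG}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tvec}{\mathbf{t}}
\newcommand{\svec}{\mathbf{s}}

\begin{document}

\title{A Doubly Logarithmic Bound on the Bayesian Price of Stability of
Undirected Network Design with Pairwise Independent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We study undirected network design games with fair cost sharing in which each
of $n$ players has a private source-sink pair. Syrgkanis showed that some
Bayes-Nash equilibrium costs $O(\log n)$ times the expected ex-post optimum if
the pairs are i.i.d., or if they are independent and have a common sink. We
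improve the bound to $O(\log\log n)$ and weaken the assumption: the pairs may
have arbitrary, different distributions and need only be pairwise independent.
Under this assumption we show that minimizing the expected potential loses a
factor $O(\log\log n)$ against the best strategies that use only private
information, and that those strategies lose a constant factor against the
ex-post optimum. For mutually independent types we also remove the
cross-monotonicity hypothesis from the general bound based on strict cost
sharing. For vertex cover games with pairwise independent types, the worst-case
Bayesian price of stability is $\Theta(\log n)$.
\end{abstract}

\section{Introduction}

In a network design game, each of $n$ users selects a path between two
terminals, and the cost of every edge is split evenly among the users who
select it. The \emph{price of stability} compares the cheapest equilibrium with
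the cheapest network that serves everyone. Anshelevich et al.~\cite{ADKTWR}
bounded it by the harmonic number $H_n$, by considering the equilibrium that
minimizes a potential function.

A user of a large network seldom knows whom the other users want to reach. In
the Bayesian version of the game, a user's terminals are her private type, and
only the distribution of the types is public. An equilibrium is then a table of
routes, one for each user and type, from which nobody wants to depart. The
\emph{Bayesian price of stability} compares the best such table with a planner
who sees all the types before building anything. It therefore measures two
losses together, one due to incentives and one due to missing information. The
second is called the \emph{information gap}.

Syrgkanis~\cite{Syr} proved that the Bayesian price of stability is $O(\log n)$
for undirected games with i.i.d.\ source-sink pairs and for multicast games
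with independent sources. His proof pays $H_n$ for incentives and a constant
for information. The constant comes from strict cost sharing schemes. For
non-identical distributions the scheme must also be cross-monotone, and for
this reason general source-sink pairs are covered only in the i.i.d.\ case. We
ask whether the logarithm is necessary, and how much symmetry and independence
the guarantee requires.

\paragraph{Our Contributions.}
Our main result (Theorem~\ref{thm:main}) is that \emph{every undirected network
design game with pairwise independent private source-sink pairs has Bayesian
price of stability $O(\log\log n)$}. The players may have different
distributions, and the bound does not depend on the size of the graph or the
number of types. The equilibrium is pure: any minimizer of the expected
potential will do. This improves both network bounds of~\cite{Syr}
exponentially, on a larger class of priors. The proof treats the two losses
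separately.

For incentives, we first show that under pairwise independence, in any network
design game, the potential minimizer costs at most a constant times the
rent-or-buy cost of a solution to a deterministic concave problem
(Theorem~\ref{thm:transfer}). That problem has one weighted demand for every
player and type. It may thus have arbitrarily many demands of arbitrarily small
weight, and there need not be a cheap network that connects them all. In
undirected graphs we bound its solution in terms of the total weight alone
(Theorem~\ref{thm:concave}).

For information, we show that an $\alpha$-approximation algorithm with
$\beta$-strict cost shares gives an information gap of at most
$2(\alpha+\beta)$ for all mutually independent types, without
cross-monotonicity (Theorem~\ref{thm:strict}). We then show that, among all
priors with given marginals, every pairwise independent one maximizes the
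expected cost of the optimal Steiner forest up to a constant factor
(Theorem~\ref{thm:pairwise}). Together these give a constant information gap
for undirected games with pairwise independent types.

The remaining games of~\cite{Syr} are covering games. In
Appendix~\ref{sec:cover} we extend their $O(\log n)$ bound, for hyperedges of
bounded size, to pairwise independent types. There the logarithm is necessary
even for i.i.d.\ types. For undirected games we prove no matching lower bound.
Our results concern existence rather than computation, and we have not
optimized the constants.

\paragraph{Related Work.}
Under complete information, the bound $H_n$ is tight for directed
graphs~\cite{ADKTWR}. For undirected graphs, Li~\cite{Li} obtained
$O(\log n/\log\log n)$ for multicast games, and Bil\`o et al.~\cite{BFM}
obtained a constant for broadcast games. Mamageishvili~\cite{Mam} recently
proved $O(\log\log n)$ for multicast games and $O((\log\log n)^2)$ for
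arbitrary pairs. These results do not apply to private types, because a
player's path in an equilibrium of the realized game depends on the types of
her opponents. Conversely, complete information is the special case of our
setting in which the prior is a point mass.

Section~\ref{sec:potential} is closest to~\cite{Mam} and shares its overall
plan. A potential minimizer is compared with a rerouting through an optimal
solution and a random subset of its own paths, and the resulting inequalities
are combined over repeatedly squared load thresholds. For arbitrary pairs, the
rerouting of~\cite{Mam} is found through the flow-cut gap and may multiply the
load of heavily used edges. Ours is found through shortest paths and a girth
argument, and it loses only an additive constant per unit cost on those edges.
The girth argument goes back to Erd\H{o}s and P\'osa~\cite{EP}. Related
arguments are used for online Steiner forest~\cite{AAB} and for cycle
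bases~\cite{Riz}.

Alon et al.~\cite{AEFT} studied the cost of missing information in network
design under general common priors. They showed that in undirected graphs it
can be logarithmic in the number of vertices, so a constant information gap
needs some assumption on the prior. Building a solution for a sample and then
augmenting it is the method of~\cite{GKPR,GGLS}, which~\cite{Syr} brought to
Bayesian games. Theorem~\ref{thm:strict} adds a random split of the players to
that argument. Agrawal et al.~\cite{ADSY} compare arbitrary distributions with
the product of their marginals, whereas Theorem~\ref{thm:pairwise} compares
them with any pairwise independent distribution. Its proof treats each terminal
separately, at a scale set by the distance to its mate, an idea related to the
death times of K\"onemann et al.~\cite{KLS}.

\section{Bayesian Games and the Best Bayes-Nash Equilibrium}\label{sec:prelim}

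We use the model of~\cite{Syr}, except that types may be dependent. There are
$n$ players and a finite type space $T$. The type profile $\tvec\in T^n$ is
drawn from a commonly known prior $\pi$ with marginals $\pi_1,\dots,\pi_n$. A
player of type $\tau$ has a finite nonempty set $\F(\tau)$ of feasible actions,
and her cost depends only on the action profile.

An \emph{agent} is a pair $a=(i,\tau)$ with $\pi_a:=\pi_i(\tau)>0$. It is
\emph{present} if $t_i=\tau$. Note that $\sum_a\pi_a=n$. A strategy profile
$\svec$ assigns a feasible action $s_a$ to every agent. It is a Bayes-Nash
equilibrium (BNE) if no agent can lower its expected cost, conditioned on being
present, by changing its action. If the types are pairwise independent, then
\begin{equation}\label{eq:pair}
\Pr[a\text{ and }b\text{ are present}]\le\pi_a\pi_b
\qquad\text{for all agents }a\ne b,
\end{equation}
since two agents of the same player are never present together. This is the
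only consequence of pairwise independence that we use.

Let $K(\svec)$ be the expected sum of the players' costs. Let $\opt(\tvec)$ be
the least sum of costs of an action profile that is feasible for $\tvec$. The
Bayesian price of stability and the information gap are
\[
\BPoS=\min_{\svec\text{ a BNE}}\frac{K(\svec)}{\E_\pi[\opt(\tvec)]},
\qquad
\IG=\min_{\svec}\frac{K(\svec)}{\E_\pi[\opt(\tvec)]}.
\]
All our upper bounds are proved as inequalities between numerator and
denominator, so a zero denominator causes no difficulty.

\paragraph{The Expected Potential.}
Suppose that the costs have an exact potential $\Phi$, that is, a unilateral
deviation changes $\Phi$ and the deviator's cost by the same amount. Let
$\Psi(\svec)$ be the expectation of $\Phi$ under $\svec$. Changing the action
of one agent $a$ changes $\Psi$ by $\pi_a$ times the change in the conditional
expected cost of $a$. Hence every minimizer of $\Psi$ is a
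BNE~\cite{AEFT,Syr}, whatever the prior.

\section{Bayesian Network Design Games}\label{sec:games}

\begin{definition}[Bayesian Network Design Game]
There is a finite set $E$ of elements with costs $c_e\ge0$, and
$\F(\tau)\subseteq2^E$ for each type $\tau$. If $N_e$ players choose actions
containing $e$, each of them pays $c_e/N_e$ for it.
\end{definition}

We write $c(F)=\sum_{e\in F}c_e$. The social cost is the cost of the elements
in use, and $\Phi=\sum_ec_eH_{N_e}$ is an exact potential~\cite{Ros}.

\begin{example}[Undirected game with private source-sink pairs]
Here $E$ is the edge set of a finite undirected graph $G$. A type is a pair of
vertices in the same component, and its feasible actions are the paths joining
them. The two vertices may coincide, which models an absent player. The
\emph{multicast game} is the case in which all pairs have the same sink.
\end{example}

\paragraph{From the Expected Potential to a Concave Problem.}
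The \emph{load} of an element is its expected number of users,
$x_e(\svec)=\sum_{a:\,e\in s_a}\pi_a$. For a nonnegative vector $x$, define its
logarithmic cost and its rent-or-buy cost by
\[
\Lambda(x)=\sum_ec_e\ln(1+x_e),\qquad R(x)=\sum_ec_e\min\{1,x_e\}.
\]

\begin{lemma}\label{lem:loads}
If the types are pairwise independent, every profile $\svec$ with loads $x$
satisfies
\[
\tfrac12R(x)\le K(\svec)\le R(x)
\qquad\text{and}\qquad
\Lambda(x)\le\Psi(\svec)\le\Lambda(2x).
\]
\end{lemma}
\begin{proof}
Fix $e$ and $p\in(0,1]$. Retain each user of $e$ independently with probability
$p$, and let $N^p$ be the number retained. Then $\E N^p=px_e$, and
$\E(N^p)^2\le px_e+(px_e)^2$ by~\eqref{eq:pair}. By the Cauchy-Schwarz
inequality,
\[
\Pr[N^p\ge1]\ge\frac{px_e}{1+px_e}.
\]
The case $p=1$ and Markov's inequality give the bounds on $K$. Next,
\[
\E H_{N_e}=\int_0^1\frac{\E[1-(1-p)^{N_e}]}{p}\,dp
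=\int_0^1\frac{\Pr[N^p\ge1]}{p}\,dp\ge\ln(1+x_e).
\]
Finally, $1/j\le\int_{j-1/2}^{j+1/2}dy/y$ gives $H_N\le\ln(1+2N)$, so
$\E H_{N_e}\le\ln(1+2x_e)$ by Jensen's inequality.
\qed\end{proof}

Call $x(\svec)/2$ the \emph{flow} of $\svec$. Halving the loads creates the
slack used in the next theorem.

\begin{theorem}\label{thm:transfer}
Consider a Bayesian network design game with pairwise independent types. Let
$\svec^*$ minimize $\Psi$, and let $z$ minimize $\Lambda$ among the flows of
all strategy profiles. Then $K(\svec^*)\le11R(z)$.
\end{theorem}
\begin{proof}
Let $x=x(\svec^*)$. A profile with flow $z$ has loads $2z$, so
Lemma~\ref{lem:loads} gives $\Lambda(x)\le\Psi(\svec^*)\le\Lambda(4z)$. Also
$\Lambda(x/2)\ge\Lambda(z)$. Therefore
\[
\Lambda(x)-\Lambda(x/2)\le\Lambda(4z)-\Lambda(z)
=\sum_ec_e\ln\Big(1+\frac{3z_e}{1+z_e}\Big)\le3R(z).
\]
The function $\ln(1+y)-\ln(1+y/2)=\ln(1+\frac{y}{2+y})$ is increasing, concave
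and zero at $0$, so it is at least $\ln(4/3)\min\{1,y\}$. The left side is thus
at least $\ln(4/3)R(x)\ge\ln(4/3)K(\svec^*)$, and $3/\ln(4/3)<11$.
\qed\end{proof}

\section{Bounding the Potential Minimizer in Undirected Games}
\label{sec:potential}

Throughout this section the game is undirected. Give agent $a$ the weight
$w_a=\pi_a/2$, so that the flow on an edge is the weight of the agents that use
it. The total weight is $W=n/2$. Put
\[
\Gamma=4\log_2^2(28n^2),\qquad L=\ln\Gamma=O(\log\log n),
\]
and let $B$ be the minimum of $R$ over the flows of all profiles. We will find
a minimizer $z$ of $\Lambda$ with $R(z)=O(LB)$.

\paragraph{High level idea.}
Fix a threshold $k$ and sample about one agent per $k$ units of weight. The
sampled paths miss most edges whose flow is far below $k$. We reroute all
agents, favoring the sampled paths and a cheap reference network, and so save
most of the logarithmic cost of the light edges. To bound the detours, we
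insert the sampled paths one at a time. The detour of a fresh agent is at most
what it gains from the insertion of its own path, and these gains have a small
sum because graphs with many cycles have short cycles.

\paragraph{Consistent paths and short cycles.}
A family of paths is \emph{consistent} if any two of them that both visit
vertices $u$ and $v$ agree between $u$ and $v$. The \emph{cycle rank} of a
multigraph is its number of edges, minus its number of vertices, plus its
number of components. The next two lemmas are proved in
Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:consistent}
Each of $\Lambda$ and $R$ is minimized, over the flows of all profiles, by a
profile whose paths are consistent. A union of $r$ consistent paths has cycle
rank at most $r^2$.
\end{lemma}

\begin{lemma}\label{lem:cycles}
Let $J$ be a multigraph with nonnegative edge lengths, total length $\ell(J)$
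and cycle rank at most $\mu$, where $\mu\ge1$. Insert its edges in any order.
Call an edge $f$ \emph{closing} if its endpoints are connected just before it
is inserted, and let $\delta(f)$ be their distance at that moment. Then
\[
\sum_{f\text{ closing}}\delta(f)\le4\log_2^2(4\mu)\,\ell(J).
\]
\end{lemma}

Fix consistent paths $(P_a)$ whose flow $z$ minimizes $\Lambda$, and consistent
paths $(Q_a)$ whose flow $q$ has $R(q)=B$.

\paragraph{Rerouting through a sample.}
Each sample size gives one inequality for $z$.

\begin{lemma}\label{lem:reroute}
Let $m\in\{1,\dots,n\}$, $k=W/m$ and $Y=\Gamma k$. Then
\[
\Lambda(z)\le\big(4\ln(1+Y)+5\big)B+\sum_ec_eh(z_e),
\]
where
\[
h(y)=\begin{cases}
\min\{1,y/k\}\,\big(1+\ln(1+Y)\big)&\text{if }y<Y,\\
1+\ln(1+y)&\text{if }y\ge Y.
\end{cases}
\]
\end{lemma}
\begin{proof}
\emph{The sample.} Let $\ell_e=c_e/(1+\max\{z_e,Y\})$. Take two disjoint copies
of $G$, called lower and upper, both with lengths $\ell$. Join the two copies
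of each vertex by a \emph{link} of length zero. Let $\hat Q_a$ be the lower
copy of $Q_a$. Let $\hat P_a$ be the upper copy of $P_a$ together with the
links at its endpoints. Both connect the lower copies of the terminals of $a$.

Draw agents $b_1,\dots,b_n,a_1,\dots,a_m$ independently, each equal to $a$ with
probability $w_a/W$. Define
\[
J_0=\hat Q_{b_1}\cup\dots\cup\hat Q_{b_n},\qquad
J_i=J_{i-1}\cup\hat Q_{a_i}\cup\hat P_{a_i}\quad(1\le i\le m).
\]
The graph $J_m$ consists of at most $2n$ consistent lower paths, at most $n$
consistent upper paths and at most $2n$ links. Its cycle rank is therefore at
most $4n^2+n^2+2n\le7n^2$. By a union bound, the lower and upper copies of $e$
belong to $J_m$ with probabilities at most
\[
p^-_e=4\min\{1,q_e\}\qquad\text{and}\qquad p^+_e=\min\{1,z_e/k\},
\]
respectively. Note that $\sum_ec_ep^-_e=4B$.

\emph{The detours.} Let $\Delta_i(a)$ be the distance between the lower
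terminals of $a$ in $J_i\cup\hat Q_a$. Build $J_m$ edge by edge, in the order
$J_0,\hat Q_{a_1},\hat P_{a_1},\hat Q_{a_2},\hat P_{a_2},\dots$, skipping edges
that are already present. While $\hat P_{a_i}$ is inserted, the distance
between the lower terminals of $a_i$ goes from $\Delta_{i-1}(a_i)$ to at most
$\ell(P_{a_i})$. These terminals are already connected, so a non-closing edge
does not change their distance. A closing edge $f$ lowers it by at most
$\delta(f)$, since $f$ can be replaced by an earlier path of that length.
Lemma~\ref{lem:cycles} gives
\[
\sum_{i=1}^m\big(\Delta_{i-1}(a_i)-\ell(P_{a_i})\big)\le\Gamma\,\ell(J_m).
\]
The agent $a_i$ is independent of $J_{i-1}$, and
$\Delta_{i-1}(a)\ge\Delta_m(a)$ for every $a$. Hence
$W\,\E\Delta_{i-1}(a_i)\ge\E\sum_aw_a\Delta_m(a)$. Also
$W\,\E\ell(P_{a_i})=\sum_e\ell_ez_e$. Taking expectations, multiplying by
$k=W/m$ and using $Y\ell_e\le c_e$, we obtain
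\begin{equation}\label{eq:detour}
\E\sum_aw_a\Delta_m(a)\le\sum_e\ell_ez_e+Y\,\E\ell(J_m)
\le4B+\sum_e\ell_e(z_e+Yp^+_e).
\end{equation}

\emph{The comparison.} Let $S$ be the set of edges of $G$ that have a copy in
$J_m$. Considering only $b_1,\dots,b_n$, we have
$\Pr[e\notin S]\le(1-q_e/W)^n\le\exp(-2q_e)$. Thus
\begin{equation}\label{eq:rent}
\E\sum_aw_a\,c(Q_a\setminus S)\le\sum_ec_eq_e\exp(-2q_e)\le B.
\end{equation}
Set $u_e=\max\{z_e,Y\}$ for $e\in S$ and $u_e=0$ otherwise. Give $e$ the price
$c_e/(1+u_e)$, which equals $\ell_e$ on $S$ and $c_e$ elsewhere. Route every
agent on a path of least price, and let $z'$ be the resulting flow. Projecting
a shortest path of $J_m\cup\hat Q_a$ to $G$ shows that the path of $a$ has
price at most $\Delta_m(a)+c(Q_a\setminus S)$.

Let $g(u)=\ln(1+u)-u/(1+u)\ge0$. By concavity, $\ln(1+y)\le g(u)+y/(1+u)$ for
all $y,u\ge0$. Since $z$ minimizes $\Lambda$ and $g(0)=0$,
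\[
\Lambda(z)\le\Lambda(z')\le\sum_{e\in S}c_eg(u_e)
+\sum_aw_a\big(\Delta_m(a)+c(Q_a\setminus S)\big).
\]
Take expectations and apply~\eqref{eq:detour} and~\eqref{eq:rent}. Bound
$\Pr[e\in S]$ by $1$ if $z_e\ge Y$ and by $p^-_e+p^+_e$ otherwise. This yields
\begin{align*}
\Lambda(z)\le(4g(Y)+5)B
&+\sum_{e:\,z_e\ge Y}c_e\Big(g(z_e)+\frac{z_e+Y}{1+z_e}\Big)\\
&+\sum_{e:\,z_e<Y}c_e\Big(p^+_eg(Y)+\frac{z_e+Yp^+_e}{1+Y}\Big).
\end{align*}
In the first sum the bracket equals $\ln(1+z_e)+Y/(1+z_e)\le h(z_e)$. In the
second it equals $p^+_e\ln(1+Y)+z_e/(1+Y)$, which is at most $h(z_e)$ because
$z_e/(1+Y)\le p^+_e$. Finally, $g(Y)\le\ln(1+Y)$.
\qed\end{proof}

\paragraph{Combining the thresholds.}
Lemma~\ref{lem:reroute} bounds the light edges in terms of $B$ and the heavier
edges. Taking the worst threshold removes the dependence on the latter.

\begin{theorem}\label{thm:concave}
In every undirected game, some flow $z$ that minimizes $\Lambda$ satisfies
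$R(z)\le520\,LB$.
\end{theorem}
\begin{proof}
Let $z$ be as above. For integers $j\ge16$ define
\[
A_j=\sum_{e:\,z_e<\Gamma^j}c_e\ln(1+z_e),\qquad
M=\sup_{j\ge16}\frac{A_j}{jL}<\infty.
\]
Write $c[j,j')$ for the cost of the edges with $\Gamma^j\le z_e<\Gamma^{j'}$.
For $j\ge16$,
\begin{equation}\label{eq:bands}
c[j,2j)\le\frac{A_{2j}}{jL}\le2M
\qquad\text{and}\qquad c[j,\infty)\le2ML.
\end{equation}
The second bound follows by applying the first to
$j,2j,\dots,2^{\lfloor L\rfloor-1}j$. These ranges suffice because $z_e\le n$
and $2^{\lfloor L\rfloor}\ge\sqrt\Gamma/2>\ln n$.

We claim that $A_j/(jL)\le10B+M/2$ for every $j\ge16$. If $\Gamma^{j+1}>W$,
this follows from $A_j\le\Lambda(z)\le\Lambda(q)\le((j+1)L+1)B$. Otherwise,
apply Lemma~\ref{lem:reroute} with $m=\lceil W/\Gamma^{j+1}\rceil$. Then
$\Gamma^{j+1}/2\le k\le\Gamma^{j+1}$ and
$\Gamma^j<Y\le\min\{\Gamma^{j+2},\Gamma n\}$. We bound $h$ in three ranges.
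\begin{itemize}
\item Let $y<\Gamma^j$. Then $y/k\le(2/\Gamma)\min\{1,y\}$. The definition of
$\Gamma$ gives $\Gamma>92$, $2+L\le\Gamma/12$ and $\ln n\le\Gamma/12$, so
$1+\ln(1+Y)\le2+L+\ln n\le\Gamma/6$. Hence
$h(y)\le\frac13\min\{1,y\}\le\frac12\ln(1+y)$.
\item Let $\Gamma^j\le y<Y$. We have $\ln(1+Y)\le L+\ln(1+k)$, and concavity
gives $\min\{1,y/k\}\ln(1+k)\le\ln(1+y)$. Hence $h(y)\le\ln(1+y)+1+L$.
\item Let $y\ge Y$. Then $h(y)=\ln(1+y)+1$.
\end{itemize}
Moreover, $4\ln(1+Y)+5\le4(j+2)L+9\le5jL$. Substituting in
Lemma~\ref{lem:reroute}, cancelling common terms and using~\eqref{eq:bands},
\[
\tfrac12A_j\le5jLB+L\,c[j,j+2)+c[j,\infty)\le5jLB+4ML.
\]
Thus $A_j/(jL)\le10B+8M/j$, which proves the claim.

The claim implies $M\le20B$. Since $\min\{1,y\}\le\ln(1+y)/\ln2$,
\[
R(z)\le\frac{A_{16}}{\ln2}+c[16,\infty)
\le\Big(\frac{16}{\ln2}+2\Big)ML\le520\,LB.
\]
\qed\end{proof}

\begin{corollary}\label{cor:incentives}
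In an undirected game with pairwise independent types, every minimizer
$\svec^*$ of $\Psi$ satisfies $K(\svec^*)\le11440\,L\min_\svec K(\svec)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:loads}, $B\le R(x(\svec))\le2K(\svec)$ for every $\svec$. Now
apply Theorems~\ref{thm:transfer} and~\ref{thm:concave}.
\qed\end{proof}

\section{Bounding the Information Gap beyond I.I.D.\ Types}\label{sec:gap}

It remains to compare $\min_\svec K(\svec)$ with the ex-post optimum. We first
treat mutually independent types and then reduce the pairwise independent case
to them.

\paragraph{Strict cost sharing without cross-monotonicity.}
A set of elements \emph{serves} a type if it contains a feasible action for
that type. For $U\subseteq T$, let $\opt(U)$ be the least cost of a set that
serves every type in $U$. Thus $\opt(\tvec)=\opt(\{t_1,\dots,t_n\})$.

\begin{definition}[$(\alpha,\beta)$-Strict Scheme]
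Such a scheme assigns to each $U\subseteq T$ a set $\Al(U)\subseteq E$ serving
all types in $U$, and shares $\xi(U,\tau)\ge0$ for $\tau\in U$, such that:
\begin{itemize}
\item $c(\Al(U))\le\alpha\,\opt(U)$ and $\sum_{\tau\in U}\xi(U,\tau)\le\opt(U)$;
\item for each $\tau\notin U$, the set $\Al(U)$ can be augmented to serve
$\tau$ at cost at most $\beta\,\xi(U\cup\{\tau\},\tau)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:strict}
If a Bayesian network design game has an $(\alpha,\beta)$-strict scheme and
mutually independent types, then $\IG\le2(\alpha+\beta)$.
\end{theorem}
\begin{proof}
Independently of each other and of $\tvec$, draw $(d_1,\dots,d_n)\sim\pi$ and a
uniformly random subset $I$ of the players. Let $\bar I$ be its complement, and
write $D_I=\{d_i:i\in I\}$. A player $i\notin I$ augments $\Al(D_I)$ to serve
$t_i$, adding nothing if $t_i\in D_I$, and plays a feasible action inside the
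result. A player $i\in I$ does the same with $D_{\bar I}$. The sets $\Al(D_I)$
and $\Al(D_{\bar I})$ each have expected cost at most $\alpha\,\E[\opt(\tvec)]$.

Let $U_i=D_{I\setminus\{i\}}$. The set $U_i$, the event $i\in I$, and the types
$t_i$ and $d_i$ are mutually independent. The event has probability $1/2$, and
the two types have the same law. So the expected augmentation cost of the
players outside $I$ is at most
\begin{align*}
&\beta\sum_i\E\big[\mathbf 1\{i\notin I,\ t_i\notin U_i\}\,
   \xi(U_i\cup\{t_i\},t_i)\big]\\
&\qquad=\beta\,\E\sum_{i\in I:\ d_i\notin U_i}\xi(D_I,d_i)
\le\beta\,\E[\opt(D_I)]\le\beta\,\E[\opt(\tvec)].
\end{align*}
Here we used that the types $d_i$ in the second sum are distinct. The same
bound holds for the players in $I$. Fixing the best outcome of $I$ and
$d_1,\dots,d_n$ gives the required strategy profile.
\qed\end{proof}

Fleischer et al.~\cite{FKLS} proved that the primal-dual $2$-approximation
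algorithm for Steiner forest admits $3$-strict cost shares. In our terms,
undirected games have a $(2,3)$-strict scheme.

\begin{corollary}\label{cor:indep}
Undirected games with mutually independent types have $\IG\le10$.
\end{corollary}

\paragraph{Pairwise independent types.}
By Lemma~\ref{lem:loads}, replacing a pairwise independent prior by the product
of its marginals changes $K(\svec)$ by a factor of at most two. The difficulty
lies in the benchmark, since dependence among three or more types might make
the realized pairs much cheaper to connect. We show that it cannot.

We use the integrality gap of the cut relaxation of Steiner
forest~\cite{AKR,GW}: if $y\in\mathbb R_{\ge0}^E$ has total value at least $1$
on every cut that separates one of a given set of pairs, then these pairs can
be connected at cost at most $2\sum_ec_ey_e$.

\begin{theorem}\label{thm:pairwise}
In an undirected game, let $\pi$ be pairwise independent and let $\pi'$ be any
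prior with the same marginals. Then
$\E_{\pi'}[\opt(\tvec)]\le5760\,\E_\pi[\opt(\tvec)]$.
\end{theorem}
\begin{proof}
Fix an optimal forest for each type profile, regarding unused vertices as
components of cost zero. Let $F$ be this forest for $\tvec\sim\pi$, and put
$V^*=\E[c(F)]$. For an agent $a$, let $v_a$ be its source and let $r_a$ be the
distance in $G$ from its source to its sink. When $a$ is present, let
$\sigma_a\ge r_a$ be the cost of the component of $F$ that contains its
terminals. Let $\theta_a$ be a conditional median of $\sigma_a$: given that $a$
is present, each of the events $\sigma_a\le\theta_a$ and $\sigma_a\ge\theta_a$
has probability at least $1/2$. Define
\[
\mathcal N_a(\rho)=\{b:\ \dist(v_a,v_b)\le\rho,\ \theta_b\ge r_a\}.
\]
Let $\rho_a$ be the least $\rho\in[0,r_a]$ with
$\sum_{b\in\mathcal N_a(\rho)}\pi_b\ge1/4$, and let $\rho_a=r_a$ if there is
none. These radii are not random.

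\emph{Step 1: $\sum_a\pi_a\rho_a\le8V^*$.} Call a present agent $a$
\emph{isolated} if $\sigma_a\le\theta_a$ and no other present agent $b$ has
both $\dist(v_a,v_b)<\rho_a$ and $\theta_b\ge r_a$. By the choice of $\rho_a$,
the values $\pi_b$ of the agents with these two properties sum to less than
$1/4$. By~\eqref{eq:pair} and a union bound, $a$ is isolated with probability
at least $\pi_a(1/2-1/4)=\pi_a/4$.

Consider a component of $F$ of cost $\sigma$. If it contains distinct isolated
agents $a$ and $b$, then $\theta_b\ge\sigma\ge r_a$, and so
$\dist(v_a,v_b)\ge\rho_a$. If it contains at least two isolated agents, order
their sources along an Euler tour of the doubled component. The part of the
tour from $v_a$ to the next source has length at least $\rho_a$, so their radii
sum to at most $2\sigma$. If it contains just one, then
$\rho_a\le r_a\le\sigma$. Summing over components and taking expectations gives
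$\sum_a\pi_a\rho_a/4\le2V^*$.

\emph{Step 2: if $\rho_a<r_a$, then with probability at least $1/12$ some
component of $F$ of cost at least $r_a$ has a vertex within distance $\rho_a$
of $v_a$.} Let $\omega=\sum_{b\in\mathcal N_a(\rho_a)}\pi_b\ge1/4$. Let $Z$
count the present agents $b\in\mathcal N_a(\rho_a)$ with $\sigma_b\ge\theta_b$.
The component of any such agent is as required. We have $\E Z\ge\omega/2$, and
$\E Z^2\le\E Z+\omega^2$ by~\eqref{eq:pair}. Hence
\[
\Pr[Z\ge1]\ge\frac{(\E Z)^2}{\E Z+\omega^2}\ge\frac1{2/\omega+4}\ge\frac1{12}.
\]

Define radii $\rho'_a$ in the same way with sinks in place of sources. Steps 1
and 2 hold for them as well.

\emph{Step 3: connecting an arbitrary profile.} Fix a profile $\tvec'$ in the
support of $\pi'$, and let $D$ be its set of present agents. Let $D_1$ consist
of those $a\in D$ with $\rho_a<r_a$ and $\rho'_a<r_a$. Each other agent of $D$
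can be connected directly at cost $r_a\le\rho_a+\rho'_a$.

Let $F'$ be an independent copy of $F$. Call $a\in D_1$ \emph{anchored} if the
event of Step 2 holds for its source in $F$ and for its sink in $F'$. This has
probability at least $1/144$. Build an edge set $X$, starting from $F\cup F'$,
as follows. Join the source and the sink of each anchored agent $a$ to two such
components, at cost at most $\rho_a+\rho'_a$. View $a$ as an edge between these
two components. This defines a bipartite multigraph on the components of $F$
and those of $F'$. Choose a spanning forest of this multigraph, and for each of
its edges $a$ add to $X$ a shortest path between the terminals of $a$.

Components that are connected in the multigraph are now connected in $X$, so
$X$ connects every anchored pair. Root each tree of the spanning forest and
charge each of its edges $a$ to the child component, whose cost is at least
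$r_a$. The shortest paths added last thus cost at most $c(F)+c(F')$, and
\[
\E[c(X)]\le4V^*+\sum_{a\in D_1}(\rho_a+\rho'_a).
\]
The vector $y_e=144\Pr[e\in X]$ is feasible for the cut relaxation of the pairs
in $D_1$, so they can all be connected at cost at most $288\,\E[c(X)]$.
Therefore
\[
\opt(\tvec')\le288\Big(4V^*+\sum_{a\in D}(\rho_a+\rho'_a)\Big).
\]
Under $\pi'$, agent $a$ is present with probability $\pi_a$. By Step 1, the
expectation of the right side is at most $288(4+8+8)V^*=5760V^*$.
\qed\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Consider an undirected network design game with $n$ players whose private
source-sink pairs are pairwise independent, with arbitrary marginals. Its
information gap is at most an absolute constant. Every minimizer $\svec^*$ of
the expected potential is a pure Bayes-Nash equilibrium with
\[
K(\svec^*)\le O(\log\log n)\cdot\E_\pi[\opt(\tvec)],
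\]
where the implied constant is absolute. In particular, $\BPoS=O(\log\log n)$.
\end{theorem}
\begin{proof}
Let $\pi'=\pi_1\times\dots\times\pi_n$, and let $K'$ denote expected social
cost under $\pi'$. Let $\svec$ minimize $K'$. Its loads are the same under
$\pi$ and $\pi'$. By Lemma~\ref{lem:loads} for both priors,
Corollary~\ref{cor:indep} and Theorem~\ref{thm:pairwise},
\[
K(\svec)\le R(x(\svec))\le2K'(\svec)\le20\,\E_{\pi'}[\opt(\tvec)]
\le115200\,\E_\pi[\opt(\tvec)].
\]
This bounds the information gap. The profile $\svec^*$ is a BNE by
Section~\ref{sec:prelim}, and the bound on its cost follows from
Corollary~\ref{cor:incentives}.
\qed\end{proof}

\begin{thebibliography}{99}

\bibitem{AKR} A.~Agrawal, P.~Klein, and R.~Ravi. When trees collide: an
approximation algorithm for the generalized Steiner problem on networks.
\emph{SIAM J. Comput.}, 24(3), 1995.

\bibitem{ADSY} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Correlation robust
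stochastic optimization. In \emph{SODA}, 2010. arXiv:0902.1792.

\bibitem{AEFT} N.~Alon, Y.~Emek, M.~Feldman, and M.~Tennenholtz. Bayesian
ignorance. In \emph{PODC}, 2010.

\bibitem{ADKTWR} E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos,
T.~Wexler, and T.~Roughgarden. The price of stability for network design with
fair cost allocation. \emph{SIAM J. Comput.}, 38(4), 2008.

\bibitem{AAB} B.~Awerbuch, Y.~Azar, and Y.~Bartal. On-line generalized Steiner
problem. \emph{Theoret. Comput. Sci.}, 324, 2004.

\bibitem{BFM} V.~Bil\`o, M.~Flammini, and L.~Moscardelli. The price of
stability for undirected broadcast network design with fair cost allocation is
constant. In \emph{FOCS}, 2013.

\bibitem{EP} P.~Erd\H{o}s and L.~P\'osa. On the maximal number of disjoint
circuits of a graph. \emph{Publ. Math. Debrecen}, 9, 1962.

\bibitem{FKLS} L.~Fleischer, J.~K\"onemann, S.~Leonardi, and G.~Sch\"afer.
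Strict cost sharing schemes for Steiner forest. \emph{SIAM J. Comput.},
39(8):3616--3632, 2010.

\bibitem{GGLS} N.~Garg, A.~Gupta, S.~Leonardi, and P.~Sankowski. Stochastic
analyses for online combinatorial optimization problems. In \emph{SODA}, 2008.

\bibitem{GW} M.~Goemans and D.~Williamson. A general approximation technique
for constrained forest problems. \emph{SIAM J. Comput.}, 24(2), 1995.

\bibitem{GKPR} A.~Gupta, A.~Kumar, M.~P\'al, and T.~Roughgarden. Approximation
via cost sharing: simpler and better approximation algorithms for network
design. \emph{J. ACM}, 54(3), 2007.

\bibitem{KLS} J.~K\"onemann, S.~Leonardi, and G.~Sch\"afer. A
group-strategyproof mechanism for Steiner forests. In \emph{SODA}, 2005.

\bibitem{Li} J.~Li. An $O(\log n/\log\log n)$ upper bound on the price of
stability for undirected Shapley network design games. \emph{Inform. Process.
Lett.}, 109(15), 2009.

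\bibitem{Mam} A.~Mamageishvili. Random group rerouting in network-design games.
arXiv:2612.09624, 2026.

\bibitem{Riz} R.~Rizzi. Minimum weakly fundamental cycle bases are hard to
find. \emph{Algorithmica}, 53, 2009.

\bibitem{Ros} R.~Rosenthal. A class of games possessing pure-strategy Nash
equilibria. \emph{Internat. J. Game Theory}, 2, 1973.

\bibitem{Syr} V.~Syrgkanis. Price of stability in games of incomplete
information. arXiv:1503.03739, 2015.

\end{thebibliography}

\appendix

\section{Covering Games}\label{sec:cover}

In the $d$-hypergraph cover game of~\cite{Syr}, the elements are vertices, a
type is a set of $d$ vertices, and an action is one vertex of that set. The
vertex cover game is the case $d=2$.

\begin{proposition}
With pairwise independent types, the $d$-hypergraph cover game has
$\IG\le2d(d+1)$ and $\BPoS\le2d(d+1)H_n$. For every $n$ there is a vertex cover
game with i.i.d.\ types and $\BPoS\ge H_n/5$.
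\end{proposition}
\begin{proof}
Write $v\in a$ if $v$ belongs to the type of agent $a$. Choose $y_a\ge0$ to
maximize $D=\sum_a\pi_ay_a$ subject to $y_a\le\min_{v\in a}c_v$ for each $a$
and $\sum_{a\ni v}\pi_ay_a\le c_v$ for each $v$. An agent that contains a
vertex whose constraint is tight plays such a vertex. The tight vertices cost
at most $dD$ in total. Every other agent has $y_a=\min_{v\in a}c_v$ and plays
its cheapest vertex. This profile has $K\le(d+1)D$.

Let $X_v$ be the sum of $y_a$ over the present agents that contain $v$. Then
$\sum_v\E X_v=dD$, and by~\eqref{eq:pair},
\[
\E X_v^2\le\sum_{a\ni v}\pi_ay_a^2+(\E X_v)^2\le2c_v\,\E X_v.
\]
If $c_v=0$ then $X_v=0$, and otherwise $X_v\le dc_v+X_v^2/(4dc_v)$. An optimal
cover $C$ of the realized types meets every present agent, so
\[
D\le\E\sum_{v\in C}X_v
\le d\,\E[\opt(\tvec)]+\sum_{v:\,c_v>0}\frac{\E X_v^2}{4dc_v}
\le d\,\E[\opt(\tvec)]+\frac D2.
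\]
Hence $\IG\le2d(d+1)$. Since $K\le\Psi\le H_nK$, the potential minimizer gives
$\BPoS\le H_n\cdot\IG$, as in~\cite{Syr}.

The lower bound adapts the harmonic example of~\cite{ADKTWR}. Take a star whose
center costs $1$ and whose leaf $j$ costs $1/(3j)$, for $j=1,\dots,n$. The
types are independent and uniform over its $n$ edges, so $\opt(\tvec)\le1$.
Suppose that some agent plays the center in a BNE, and take such an agent with
the largest leaf index $j$. Each opponent uses the center with probability at
most $j/n$. By Jensen's inequality, the agent pays at least $1/(1+j)>1/(3j)$ in
expectation, so it prefers its leaf, a contradiction. Hence all agents play
leaves. Each leaf is then bought with probability $1-(1-1/n)^n>3/5$, and
$K\ge H_n/5$.
\qed\end{proof}

\section{Omitted Proofs}\label{sec:omitted}

\paragraph{Proof of Lemma~\ref{lem:consistent}.}
Both objectives have the form $\sum_ec_e\varphi(y_e)$, where $\varphi$ is
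concave and nondecreasing and has a finite right derivative $\varphi'$. Let $y$
be a minimizing flow, and set $p_e=c_e\varphi'(y_e)\ge0$. Number the edges
$1,2,\dots$ and give edge $e$ the length $(p_e,2^e)$, with lengths added
coordinatewise and compared lexicographically. Shortest paths are then unique,
and their subpaths are shortest paths, so they are consistent. Route every
agent on its shortest path, and let $y'$ be the resulting flow. Then
$\sum_ep_ey'_e\le\sum_ep_ey_e$, and by concavity
\[
\sum_ec_e\varphi(y'_e)\le\sum_ec_e\varphi(y_e)+\sum_ep_e(y'_e-y_e)
\le\sum_ec_e\varphi(y_e).
\]
So $y'$ is also a minimizer.

For the second statement, add the paths one at a time. The $j$th path meets
each earlier path in a subpath, which may be empty or a single vertex. Its new
edges therefore form at most $j$ segments whose interior vertices are new. Each
segment raises the cycle rank by at most one, and $1+\dots+r\le r^2$.
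\qed

\paragraph{Proof of Lemma~\ref{lem:cycles}.}
The non-closing edges form a spanning forest of $J$, so the number of closing
edges equals the cycle rank. We show that the $r$th largest value of $\delta$
is at most $4\ell(J)\log_2(4r)/r$. Summing over $r\le\mu$ and using
$1+\ln\mu\le\log_2(4\mu)$ then proves the lemma.

Let $J'$ consist of the spanning forest and $r$ closing edges with the largest
values of $\delta$. It has cycle rank $r$. Apply the following operations for
as long as possible:
\begin{itemize}
\item delete a vertex of degree at most one;
\item suppress a vertex of degree two that carries no loop, replacing its two
edges by one edge of the same total length;
\item delete an edge longer than $2\ell(J)/r$.
\end{itemize}
The first two operations preserve the cycle rank. The third lowers it by at
most one, and it occurs fewer than $r/2$ times because the total length is at
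most $\ell(J)$. The final multigraph thus has cycle rank between $1$ and $r$,
and all its edges have length at most $2\ell(J)/r$.

This multigraph has a cycle with at most $2\log_2(4r)$ edges. That is clear if
it has a loop. Otherwise its minimum degree is at least three, so it has at
most $2r$ vertices. Let $i=\lceil\log_2(2r)\rceil$. From any vertex there are
at least $3\cdot2^{i-1}>2r$ non-backtracking walks with $i$ edges. Two of them
end at the same vertex, and their union contains a cycle with at most
$2i\le2\log_2(4r)$ edges.

Undoing the suppressions gives a cycle of $J'$ of length at most
$4\ell(J)\log_2(4r)/r$. Let $f$ be the edge of this cycle that was inserted
last. The rest of the cycle connects its endpoints, so $f$ is closing and
$\delta(f)$ is at most the length of the cycle. As a closing edge of $J'$, it
is one of the $r$ chosen edges, which proves the bound on the $r$th largest
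value.
\qed

\end{document}
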